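# A Short Proof of Correctness for Simultaneous Causal Discovery and Identification in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The LCDI algorithm of Zhang, Chen, and Pearl alternates between learning the graph of a linear causal model and identifying its coefficients. Their main theorem states that the learned pattern represents the true graph. We give a short and complete proof. Subtracting a known effect from a variable does nothing more than forbid one first step of a walk. This yields an invariant that treats real and extraneous edges alike, and one argument then covers all the orientation rules in the algorithm's main loop. When known edges are supplied as input, the algorithm must be read as never reversing them. A four-node example shows that the theorem is false otherwise.

## Introduction

Constraint-based discovery algorithms turn conditional independences into marks on the edges of a graph. They are usually proved correct by giving each mark a fixed meaning. In the FCI algorithm (Spirtes, Glymour, and Scheines 2000; Zhang 2008), an arrowhead at $b$ on the edge between $a$ and $b$ means that $b$ is not an ancestor of $a$.

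The Linear Causal Discovery and Identification algorithm (LCDI) of Zhang, Chen, and Pearl (2020), henceforth ZCP, also tests *auxiliary variables* (AVs), which are obtained by subtracting known direct effects (Chen, Pearl, and Bareinboim 2015). Its arrowheads no longer have the FCI meaning. Take the graph $z\to b\to t\to a$ with an additional edge $b\leftrightarrow a$. Once the effect of $t$ is subtracted from $a$, the result is uncorrelated with $z$. LCDI then rightly puts an arrowhead at $b$ on the edge between $a$ and $b$, although $b$ is an ancestor of $a$.

The difficulty in proving LCDI correct is that a mark learned with one AV is later used with another, possibly on an edge that is absent from the true graph. ZCP derive correctness, their Theorem 3, from seven lemmas. The one that addresses this difficulty, their Lemma 9, follows inducing paths through the run. Its proof is a sketch that leaves the cases to the reader.

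We replace that analysis with a dichotomy (Lemma 2). If a variable cannot be separated from a node $b$, then either $b$ has a directed walk to it, or it has an open walk into $b$ under every conditioning set. Both alternatives persist when fewer effects are subtracted, and this lets a mark be reused.

The argument needs no inducing paths, augmented graphs or maximal ancestral graphs, and no earlier theorem about AVs. It relies on three classical facts: Wright's path rule, the walk form of d-separation, and the soundness of FCI. The last is used only for the steps before any AV is formed. Proofs are in the Appendix.

## Preliminaries

The true graph $G$ has node set $V$, directed and bidirected edges, and no directed cycle. A pair of nodes may carry an edge of each kind. The variables satisfy
$$v=\sum_t\lambda_{tv}\,t+u_v,$$
where $\lambda_{tv}=0$ unless $t\to v$ is in $G$. The errors have a positive definite covariance matrix, and distinct errors $u_s,u_t$ are uncorrelated unless $s\leftrightarrow t$ is in $G$. We write $\sigma_{xy\cdot S}$ for a partial covariance, $De(b)$ for the descendants of $b$ including $b$, and $G_{F-}$ for $G$ with the edges $F$ deleted.

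A *walk* in $G$ may repeat nodes and edges. An interior occurrence of a node is a *collider* if both of its edges have arrowheads there. A walk is *$S$-open* if its colliders are in $S$ and its other interior occurrences are not. No condition is placed on the ends. A walk is *into* an end if it has an arrowhead there. Distinct nodes outside $S$ are d-separated by $S$ exactly when no $S$-open walk joins them (Koster 2002; Zhao 2024, Proposition 6).

A *version* of a node $a$ is a variable
$$x=a-\sum_{(t\to a)\in F}\lambda_{ta}\,t .$$
The edges of $F$ are *subtracted in* $x$. Thus a version is either $a$ itself or an AV. Two versions of $a$ are *nested* if one subtracts every edge that the other does.

For versions $x,y$ of distinct nodes $a,b$, a set $S\subseteq V\setminus\{a,b\}$ *separates* them if $\sigma_{xy\cdot S}=0$. If no set does, they are *inseparable*, written $x\sim y$. This is ZCP's generalized adjacency.

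We assume *faithfulness*: for the model variables and the AVs that LCDI forms, $\sigma_{xy\cdot S}$ vanishes only if it vanishes for all parameter values of $G$. ZCP assume that the constraints in the data are exactly those that their graphical criteria derive from $G$ (their footnote 6). Such constraints hold for all parameter values, so their assumption implies ours.

## Patterns

A *pattern* on $V$ has at most one edge between each pair of nodes. Each end of an edge carries an arrowhead, a tail or a circle.

**Definition 1.** *A pattern $P$ represents $G$ if every edge of $G$ joins two nodes adjacent in $P$ and agrees with each arrowhead and tail that $P$ has on that pair.*

An edge of $P$ may therefore be *extraneous*, with no counterpart in $G$. A tail at $b$ excludes both $a\to b$ and $a\leftrightarrow b$.

LCDI maintains a pattern $P$ and a growing set $E_{id}$ of directed edges with known coefficients. At any time, the *current* versions of $a$ are $a$ itself and the AV that subtracts all edges of $E_{id}$ into $a$. We call a version *formed* if it is or has been current. Since $E_{id}$ only grows, any two formed versions of a node are nested.

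The initial pattern comes from FCI. Its adjacency search records a separating set $S_{ad}$ for each non-adjacent pair $a,d$. Its rule $\mathcal R0$ puts arrowheads at each common neighbor $c\notin S_{ad}$. Its rule $\mathcal R1$ orients $c\to d$ when $a\ast\!\!\to c\circ\!\!-\!\!\ast\, d$ and $a,d$ are non-adjacent. About the other rules we need only the following.

**Soundness of FCI** (Spirtes, Meek, and Richardson 1999; Zhang 2008). *Suppose the independences are exactly the d-separations of $G$. Then the adjacency search leaves two nodes adjacent exactly when they are inseparable. Rule $\mathcal R0$, and after it each of $\mathcal R1$–$\mathcal R4$ and $\mathcal R8$–$\mathcal R10$, preserves this property: on an edge between $a$ and $b$, a tail at $b$ implies that $b$ is an ancestor of $a$, and an arrowhead at $b$ implies that it is not.*

As usual, a bidirected edge is read here as a latent common parent.

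## Edge Orientation Rules Based on Walks

Let $x,y$ be versions of distinct nodes $a,b$. A *walk from $x$ to $y$* is a walk in $G$ from $a$ to $b$ whose first edge is not subtracted in $x$ and whose last edge is not subtracted in $y$. Subtracted edges may occur elsewhere on it.

**Lemma 1.** *For $S\subseteq V\setminus\{a,b\}$, the partial covariance $\sigma_{xy\cdot S}$ vanishes for all parameter values if and only if no $S$-open walk joins $x$ and $y$.*

So inseparable versions are joined by an $S$-open walk for every such $S$. By faithfulness, formed versions separated by $S$ are joined by none. We use both facts without further mention.

**Definition 2.** *Let $x$ be a version of $a$, and let $b\ne a$ be a node. We write*

- *$b\rightsquigarrow x$ if there is a directed walk from $b$ to $x$;*
- *$x\triangleright b$ if, for every $S\subseteq V\setminus\{a\}$, there is an $S$-open walk from $x$ into $b$.*

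**Lemma 2 (Dichotomy).** *Let $x,x'$ be nested versions of $a$, possibly equal, with $x\sim b$ and $x'\sim b$. Then $x\triangleright b$ and $x'\triangleright b$ both hold, or $b\rightsquigarrow x$ and $b\rightsquigarrow x'$ both hold.*

We read a mark as a record that one of the two alternatives has been ruled out.

**Definition 3.** *Consider the mark at $b$ on the edge of $P$ between $a$ and $b$. A formed version $x$ of $a$ with $x\sim b$ is a witness for an arrowhead if $b\not\rightsquigarrow x$, and a witness for a tail if $x\ntriangleright b$.*

Apply Lemma 2 to a witness and to any formed version $x$ of $a$ with $x\sim b$. This gives:

$$\text{a witnessed arrowhead at } b \text{ implies } x\triangleright b,\qquad \text{a witnessed tail at } b \text{ implies } b\rightsquigarrow x. \tag{1}$$

It does not matter whether the edge is extraneous, or whether $x$ was formed before or after the witness.

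The orientation rules in LCDI's main loop share one premise.

**Definition 4.** *A configuration consists of a path $\langle a,\dots,b,c,d\rangle$ in $P$, with $b=a$ allowed, formed versions $x$ of $a$ and $y$ of $d$, and a set $S$ separating $x$ and $y$, such that*

*(i) each node strictly between $a$ and $c$ is, in $P$, a collider on the path and a parent of $d$;*

*(ii) $x$ is inseparable from the second node of the path, and $y$ is inseparable from every interior node.*

For $b=a$ this is the triple in ZCP's Rules 1 and 2. For $b\ne a$ it is their generalized discriminating path. A configuration permits three *moves*.

- **M1.** If $c\notin S$, put arrowheads at $c$ on both of its edges on the path.
- **M2.** If $c\in S$ and one of these edges has an arrowhead at $c$, direct the other out of $c$.
- **M3.** If $c\in S$ and $b\neq a$, put an arrowhead at $d$ on the edge between $c$ and $d$.

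Each rule is a special case of these moves.

| Rule in ZCP | Configuration | Moves |
|---|---|---|
| Rule 1 | $b=a$ | M1 |
| Rule 2 | $b=a$ | M2 |
| Rule 3 | $b\ne a$ | M1 in (i), M2 in (ii) and (iii) |
| $\mathcal R1$ | $b=a$, $x=a$, $y=d$ | M2 |
| $\mathcal R4+$ | $b\ne a$, $x=a$, $y=d$ | M1 in (i), M2 in (ii) and (iii), M3 in (iv) |

Rule $\mathcal R1$ does not test $c\in S_{ad}$ explicitly, but it requires a circle at $c$, which $\mathcal R0$ would otherwise have replaced.

**Lemma 3.** *Suppose adjacent nodes of $P$ are inseparable and every arrowhead and tail of $P$ has a witness. Then every mark placed by a move has a witness.*

## Identification of Coefficients

To identify directed edges $t_1\to h,\dots,t_k\to h$ of $P$, LCDI takes the version $y$ of $h$ that subtracts the other known edges into $h$. It looks for nodes $z_i\ne h$, current versions $x_i$ of them, and sets $W_i\subseteq V\setminus\{z_i,h\}$. It then enters in $E_{id}$ the unique solution of
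$$\sigma_{x_iy\cdot W_i}=\sum_{j=1}^k\alpha_j\,\sigma_{x_it_j\cdot W_i},\qquad i=1,\dots,k. \tag{2}$$

Let $F_i$ consist of the $k$ target edges and the edges subtracted in $x_i$ or $y$. The $z_i$ must form what ZCP call a determinate quasi-instrumental set. This requires the following in every graph that the pattern represents:

**(Q)** $W_i$ contains no descendant of the head of an edge in $F_i$, and it d-separates $z_i$ from $h$ once $F_i$ is deleted.

Their remaining conditions serve to make (2) nonsingular. For correctness it suffices that the true coefficients solve (2), which follows from the next lemma.

**Lemma 4.** *Let $x,y$ be versions of distinct nodes $a,b$, and let $F$ be the set of edges subtracted in them. Suppose $W\subseteq V\setminus\{a,b\}$ contains no descendant of the head of an edge in $F$ and d-separates $a$ from $b$ in $G_{F-}$. Then $\sigma_{xy\cdot W}=0$.*

## The Algorithm and Its Correctness

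LCDI receives the covariance matrix and an initial set $E_{id}$, possibly empty, whose members we call *supplied* edges.

**Step 0.** Run the FCI adjacency search and $\mathcal R0$, then apply $\mathcal R1$–$\mathcal R3$ and $\mathcal R4-$. On a discriminating path $\langle a,\dots,b,c,d\rangle$, the rule $\mathcal R4-$ acts as $\mathcal R4$ if $c\notin S_{ad}$. Otherwise it only puts an arrowhead at $d$ on the last edge. Among these rules, only $\mathcal R1$ places tails.

**Step 1.** Copy into $P$ the arrowheads found by a full run of FCI.

**Step 2.** Repeat the following until nothing changes.

- Identify coefficients in $P^-$, which is $P$ without the edges recorded as extraneous, and update the AVs.
- (Rule 0) Record the edge between $a$ and $b$ as extraneous if they have separable current versions, neither of which subtracts an edge between $a$ and $b$. The edge stays in $P$.
- Apply Rules 1–3, $\mathcal R1$ and $\mathcal R4+$.

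**Step 3.** Return $P^-$ and $E_{id}$.

We read the algorithm as respecting its input: an instruction to put an arrowhead at the tail of a supplied edge is skipped. ZCP do not state this convention. It has no effect when no edge is supplied.

**Theorem 1** (ZCP, Theorem 3). *Assume faithfulness, and let any supplied edges be edges of $G$ with their true coefficients. Then the pattern returned by LCDI represents $G$, and every returned coefficient is correct.*

The convention cannot be dropped. Let $G$ have the edges
$$z\to b\to a,\qquad b\leftrightarrow m,\qquad m\leftrightarrow a,\qquad m\to a,$$
with generic parameters, and supply $b\to a$. The only separable pair of nodes is $z,m$, and only the empty set separates them. Steps 0 and 1 make $a$ and $b$ colliders between $z$ and $m$ and leave all other marks as circles. So there is no directed edge to identify.

The AV $x=a-\lambda_{ba}b$ is separated from $z$ exactly by $\varnothing$ and $\{m\}$. It is inseparable from $b$, because one of $b\leftrightarrow m\to a$ and $b\leftrightarrow m\leftrightarrow a$ is always open. Rule 1, applied literally, puts an arrowhead at $b$ on the edge between $a$ and $b$, although $G$ has only $b\to a$ there.

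This error reaches the output. Rule 0 spares the edge. Move M2 never applies, since the only node in any separating set is $m$, which is not adjacent to $z$. By Theorem 1, every incorrect run of the literal algorithm must contradict a supplied edge in this way.

## Related Work

The algorithm and the theorem are due to ZCP, and we know of no proof other than theirs. Their sketch of Lemma 9 already observes that the subtracted sets only grow. We use the same observation, through Lemma 2, in place of their case analysis.

Chen, Kumor, and Bareinboim (2017) characterized AV independences by d-separation with the subtracted edges deleted, under a restriction on descendants. Lemma 4 is essentially the validity of their quasi-instruments, reproved here. Lemma 1 has no restriction on descendants, which matters because LCDI searches all conditioning sets.

For ordinary variables, Lemma 1 is the classical soundness and completeness of d-separation in linear models. Fox, Käufl, and Drton (2013), Peña (2020) and Zhao (2024) relate partial covariances to paths and walks. Our proof is in that tradition, with the added observation that an AV restricts only an end edge.

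Spirtes, Glymour, and Scheines (2000, Chapter 6) showed that an inducing path into $b$ yields connecting paths into $b$. The relation $\triangleright$ takes that conclusion as a definition, and Lemma 5 below is a walk form of the standard argument. Our reading of tails follows their inducing path graphs.

Claassen and Heskes (2011) observed that a discriminating path in FCI behaves like a triple with a separating middle node. Lemma 3 uses that idea in a setting where arrowheads need not express non-ancestry.

## Conclusion

LCDI is correct because each of its marks rules out one side of a dichotomy that is shared by nested versions of a variable. The proof does not depend on the order of the rules or on the choice of separating sets. It also allows moves that LCDI does not make, such as M3 with AVs and tests with AVs from earlier iterations.

## Appendix

### Proof of the Walk Criterion

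*Proof of Lemma 1.* Rescale the variables so that the errors have variance one. This does not affect which partial covariances vanish. Weight each edge by its coefficient or error covariance, and let $w(\pi)$ be the product of the weights along a walk $\pi$. Wright's (1921) rule says that the covariance $\Sigma_{st}$ is the sum of $w(\pi)$ over the walks from $s$ to $t$ without colliders, where a walk of length zero has weight one.

Write $\Sigma_{SS}=I+T$. For $s,t\notin S$ and small weights, we have the absolutely convergent expansion
$$\sigma_{st\cdot S}=\Sigma_{st}+\sum_{m\ge1}(-1)^m\,\Sigma_{sS}T^{m-1}\Sigma_{St}.$$
Its terms are walks cut into collider-free pieces at $m\ge0$ interior occurrences of nodes of $S$, with sign $(-1)^m$. Every collider must be cut, while cutting a non-collider in $S$ is optional. So a walk with $q$ colliders, all in $S$, and $r$ non-colliders in $S$ has total coefficient $(-1)^q(1-1)^r$. Hence
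$$\sigma_{st\cdot S}=\sum_{\pi\ S\text{-open from } s \text{ to } t}(-1)^{q(\pi)}w(\pi). \tag{3}$$

In $\sigma_{at\cdot S}$, the walks that start with $a\leftarrow s$ contribute $\lambda_{sa}\sigma_{st\cdot S}$. This also holds for $s\in S$, when both are zero. Replacing $a$ by $x$ therefore deletes exactly the walks that start with a subtracted edge. The same reasoning at the other end shows that (3) holds for $\sigma_{xy\cdot S}$, with walks from $x$ to $y$.

On these walks, $q(\pi)$ is half the number of edge ends at nodes of $S$, counted with multiplicity. The monomial $w(\pi)$ thus determines its own sign, and no terms cancel. So the rational function $\sigma_{xy\cdot S}$ is identically zero exactly when the sum is empty. □

### Proof of the Orientation Rules

To *follow the arrows* from a directed edge of a walk is to move along the walk in that edge's direction for as long as the edges are directed forward. This stops at a collider or at an end of the walk.

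**Lemma 5.** *If $b\not\rightsquigarrow x$, then for any $S\subseteq V$, every $(S\setminus De(b))$-open walk between $x$ and $b$ is $S$-open and into $b$.*

*Proof.* Suppose the walk has an edge directed out of a node of $De(b)$, and follow the arrows. We cannot stop at a collider, since the colliders lie outside $De(b)$. We cannot stop at the end $b$, by acyclicity, or at the end $x$, since $b\not\rightsquigarrow x$. So there is no such edge. The walk is therefore into $b$ and has no non-collider in $De(b)$, which makes it $S$-open. □

*Proof of Lemma 2.* Say $x$ subtracts every edge that $x'$ does. If $b\not\rightsquigarrow x$, then for each $S\subseteq V\setminus\{a\}$, inseparability gives an $(S\setminus De(b))$-open walk between $x$ and $b$, so Lemma 5 yields $x\triangleright b$. Thus $b\rightsquigarrow x$ or $x\triangleright b$. Whichever holds passes to $x'$, because a walk between $x$ and $b$ is also a walk between $x'$ and $b$. □

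*Proof of Lemma 3.* Fix a configuration. No $S$-open walk joins $x$ and $y$. We first make two observations.

**(A)** *If an $S$-open walk joins $x$ to an interior node $v$ of the path, and $v\rightsquigarrow y$, then $v\in S$.*

Suppose $v\notin S$, and continue the given walk along a directed walk from $v$ to $y$. If the continuation avoids $S$, we have an $S$-open walk from $x$ to $y$. Otherwise, turn back at its first node in $S$, return to $v$, and finish with an $S$-open walk given by $v\sim y$. This is again an $S$-open walk from $x$ to $y$. Both cases are impossible.

**(B)** *If nodes $s,t$ satisfy $s\triangleright t$ and $t\triangleright s$, then some $S$-open walk between them is into both.*

By acyclicity and symmetry, assume $t\not\rightsquigarrow s$. Since $t\triangleright s$, there is an $(S\setminus De(t))$-open walk from $t$ into $s$. Lemma 5 shows that it is $S$-open and into $t$.

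Suppose now that $b\ne a$. By (1), each node $v$ strictly between $a$ and $c$ satisfies $v\rightsquigarrow y$. It also satisfies $s\triangleright v$ for both of its neighbors $s$ on the path, with $x$ standing in for $a$. Start with an $S$-open walk from $x$ into the second node. That node is in $S$ by (A). Unless it is $b$, (B) extends the walk, through a collider there, into the next node. Continuing in this way gives:

$$\text{if } b\ne a,\text{ then } b\in S,\quad b\rightsquigarrow y,\quad c\triangleright b,\quad\text{and some } S\text{-open walk } \omega \text{ runs from } x \text{ into } b. \tag{4}$$

Put $p=x$ if $b=a$, and $p=b$ otherwise. In both cases $p\sim c$ and $y\sim c$.

*Case $c\notin S$.* An $S$-open walk joins $x$ to $c$. For $b=a$ this follows from $x\sim c$. For $b\neq a$, extend $\omega$ using $c\triangleright b$. By (A), $c\not\rightsquigarrow y$. Also $c\not\rightsquigarrow p$, by symmetry if $b=a$, and because $b\rightsquigarrow y$ if $b\ne a$. So $p$ and $y$ witness the arrowheads of M1.

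*Case $c\in S$.* If $p\triangleright c$, there is an $S$-open walk from $x$ into $c$. For $b=a$ this is immediate. For $b\ne a$, extend $\omega$ using (B). If also $y\triangleright c$, this walk continues through a collider at $c$ to $y$, which is impossible. So $p\triangleright c$ and $y\triangleright c$ do not both hold.

In M2, the existing arrowhead gives one of these two relations, by (1). The other version $e\in\{p,y\}$ therefore has $e\ntriangleright c$ and witnesses the new tail. Lemma 2 gives $c\rightsquigarrow e$, so by acyclicity $c$ witnesses the arrowhead at the other end of that edge.

In M3, Lemma 2 gives $c\rightsquigarrow b$ or $c\rightsquigarrow y$. By (4), $c\rightsquigarrow y$ in either case. Hence $d\not\rightsquigarrow c$, and $c$ witnesses the arrowhead at $d$. □

### Proof of Identification

*Proof of Lemma 4.* By Lemma 1, it suffices to rule out a $W$-open walk from $x$ to $y$. Such a walk must use an edge of $F$, since $W$ d-separates $a$ and $b$ in $G_{F-}$. By symmetry, say the head of this edge is $a$.

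This occurrence of $a$ is interior, by the definition of a walk from $x$. It is a non-collider, since $a\notin W$. Follow the arrows out of it. We cannot stop at a collider, since $W$ avoids $De(a)$, or at the end $x$, by acyclicity. So we obtain a $W$-open directed walk from $a$ to $y$.

By acyclicity, none of its edges enters $a$ and only its last edge enters $b$. That last edge is not subtracted. The directed walk therefore lies in $G_{F-}$, a contradiction. □

### Proof of the Main Theorem

*Proof of Theorem 1.* By Lemma 1 and faithfulness, the soundness of FCI applies. In particular, adjacent nodes of $P$ are inseparable throughout the run. We maintain the following invariant.

> Every coefficient in $E_{id}$ is correct, and every arrowhead and tail placed so far has a witness.

*The invariant implies that $P^-$ represents $G$.* There are three things to check.

- *Adjacencies.* An unsubtracted edge of $G$ between $a$ and $b$ is an open walk between their versions under every conditioning set. So neither the adjacency search nor Rule 0 discards a pair that is adjacent in $G$.
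- *Tails.* An edge $a\to b$ or $a\leftrightarrow b$ of $G$ gives $x\triangleright b$ for every version $x$ of $a$. A tail at $b$ would then have no witness.
- *Arrowheads.* Suppose $b\to a$ is in $G$ and $P$ has an arrowhead at $b$ on this pair, with witness $x$. Since $b\not\rightsquigarrow x$, the edge is subtracted in $x$, so it is in $E_{id}$. By the convention it was not supplied. It was therefore directed in $P$ when it was identified, and its tail had a witness. Then (1) gives $b\rightsquigarrow x$, a contradiction.

*The invariant holds through Steps 0 and 1.* All marks placed there have their ancestral meaning, by the soundness of FCI. The only instruction not covered by that result is the second part of $\mathcal R4-$. There $c\ast\!\!\to b\to d$, so $b$ is an ancestor of $d$ but not of $c$, and hence $d$ is not an ancestor of $c$. Each arrowhead is thus witnessed by the node at the other end of its edge. Each tail comes from $\mathcal R1$ and has a witness by Lemma 3.

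*Step 2 preserves the invariant.* Orientations preserve it by Lemma 3. At an identification, $P^-$ represents $G$, so (Q) holds in $G$. Apply Lemma 4 to $x_i$ and the version $y-\sum_j\lambda_{t_jh}t_j$ of $h$. It shows that the true coefficients, which are zero on extraneous edges, solve (2). They are therefore the values entered in $E_{id}$.

The invariant thus holds when LCDI returns $P^-$ and $E_{id}$. □
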